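\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[top=3cm, bottom=3cm, left=3.5cm, right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remarks}{Remarks}[section]
\newtheorem{example}{Example}[section]

\newcommand\R{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{\bf A Short Proof of Exponential Convergence\\ for Analytic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with switched systems of analytic, globally asymptotically stable vector fields that have Hurwitz linear parts and a common weak Lyapunov function.

We first give a short, self-contained proof of a theorem of Jouan and Naciri: once a dwell-time is fixed, the Lyapunov function decays exponentially on each sublevel set. A single compactness argument gives a contraction factor valid on the whole sublevel set, and the rate is read off from this factor.

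We then observe that the argument extends to nonchaotic inputs, and to Lyapunov functions with a degenerate Hessian.
\end{abstract}

\section{Introduction}

Switching between stable vector fields may destroy stability, and a classical remedy is to ask for a common Lyapunov function \cite{L03,LM99}. When this function is only weak, convergence to the origin depends on the input. It is usually obtained from an invariance principle or an observability property \cite{BM05,BJ11,HLAS05,JN13,MG17}. For linear systems, Hespanha \cite{H04} obtained uniform exponential stability in this way.

For analytic nonlinear systems an exponential rate was given by Jouan and Naciri \cite[Theorem 5.1]{JN15}. They begin with the homogeneous case \cite[Theorem 4.1]{JN15}. They then show that the Hessian of the Lyapunov function $V$ defines a weak Lyapunov function for the linearized system. They transfer the resulting contraction to a small ball, iterate it, and return to $V$ through a comparison lemma. A second contraction is established and iterated on an annulus, and the two estimates are joined at an intermediate time.

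It is natural to ask whether the state space has to be divided at all. We show that it does not. The ratio of the values of $V$ after and before a dwell-time stays away from $1$ on a whole punctured sublevel set. Indeed, along a maximizing sequence the normalized functions $t\mapsto V(x(t))/V(x(0))$ have a limit which is analytic and tends to zero, even when the initial points tend to the origin. Such a limit cannot be constant on an interval. The homogeneous case becomes a corollary instead of a prerequisite, and the two lemmas, the auxiliary radii and the joining step are no longer needed.

Two ideas are taken from \cite[Section 4]{JN15}: measuring the contraction over one dwell-time, and using analyticity to make a weak decrease strict. Passing to a limiting trajectory is a standard device in invariance principles \cite{JN13,MG17}, and limits of directions $x_n/\norm{x_n}$ are used for another purpose in \cite[Lemma 4]{JN13}. Our contribution is to apply these devices to the normalized ratio, so that one argument covers the whole sublevel set.

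Section \ref{SecDef} fixes the notation and the assumptions. Section \ref{SecMain} contains the theorem and its complete proof. Section \ref{SecExt}, which is not needed for that proof, gives two extensions.

\section{Basic definitions}\label{SecDef}

\subsection{The switched system}

Given vector fields $f_1,\dots,f_p$ on $\R^d$ that vanish at the origin, we study
$$
\dot x=f_{u(t)}(x).
$$
The input $u:[0,+\infty)\to\{1,\dots,p\}$ is right-continuous and has finitely many jumps in each bounded interval. We write $\Phi_u^t(x)$ for the solution issued from $x$, and $\Phi_i^t$ for the flow of $f_i$. The Euclidean norm is denoted by $\norm{\cdot}$.

\subsection{Stability assumptions}

The assumptions are those of \cite[Section 5]{JN15}.
\begin{enumerate}
\item[(i)] Each $f_i$ is analytic, and the origin is globally asymptotically stable for it.
\item[(ii)] There is an analytic common weak Lyapunov function $V$. That is, $V(0)=0$, $V>0$ elsewhere, and $\mathcal{L}_{f_i}V=\mathrm{d}V\cdot f_i\leq0$ for every $i$.
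\item[(iii)] Each matrix $B_i=\mathrm{d}f_i(0)$ is Hurwitz.
\item[(iv)] $V$ is proper, and the form $Q(x)=\frac12x^THx$ is positive definite, where $H$ is the Hessian of $V$ at $0$.
\end{enumerate}
Thus $V$ is nonincreasing along every solution. The sets $\{V\leq R\}$ are compact and forward invariant, so solutions exist for all $t\geq0$.

We use two textbook facts: the flow of an analytic vector field is analytic in $(t,x)$, and $\mathrm{d}\Phi_i^t(0)=e^{tB_i}$. Since $V(x)=Q(x)+o(\norm{x}^2)$, the second fact gives, for each fixed $t\geq0$,
\begin{equation}\label{taylor}
V(\Phi_i^t(x))=Q(e^{tB_i}x)+o(\norm{x}^2)\qquad\text{as }x\to0.
\end{equation}

\subsection{Classes of inputs}

As in \cite{JN13,JN15}, the switching times of an input are $0$ and its jump times.

\begin{definition}
The input $u$ has \emph{dwell-time} $\delta>0$ if it is constant on $[\sigma,\sigma+\delta)$ for every switching time $\sigma$.
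\end{definition}

The next two notions appear only in Section \ref{SecExt}. Up to the choice of constants, the first one is the persistent dwell-time of \cite{H04}.

\begin{definition}
The input $u$ is \emph{$(\delta,T)$-persistent after $s_0\geq 0$} if every interval $[s,s+T]$ with $s\geq s_0$ contains an interval $[\sigma,\sigma+\delta)$ on which $u$ is constant.
\end{definition}

\begin{definition}[See \cite{BJ11}]
The input $u$ is \emph{chaotic} if there are $\tau>0$ and $t_k\to+\infty$ such that the greatest length of a subinterval of $[t_k,t_k+\tau]$ on which $u$ is constant tends to $0$. Otherwise it is \emph{nonchaotic}.
\end{definition}

\section{Convergence rate of analytic switched systems}\label{SecMain}

We can now state the main result. It is Theorem 5.1 of \cite{JN15}, with constants expressed through one contraction factor instead of two.

\begin{theorem}\label{main}
Assume (i) to (iv), let $\delta,R>0$, and set
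$$
q=q(\delta,R)=\max_{1\leq i\leq p}\ \sup_{0<V(x)\leq R}\frac{V(\Phi_i^\delta(x))}{V(x)}.
$$
Then $0<q<1$, and every input $u$ with dwell-time $\delta$ satisfies
$$
\forall x\in\{V\leq R\},\ \ \forall t\geq0,\qquad V(\Phi_u^t(x))\leq\min\{1,\alpha e^{-\gamma t}\}\,V(x),
$$
where $\alpha=q^{-1/2}$ and $\gamma=-\dfrac{\ln q}{2\delta}>0$.
\end{theorem}

\begin{proof}
We have $0<q\leq1$, because a nonzero solution never reaches the origin and $V$ does not increase along it. Choose an index $i$ and points $x_n$ with $0<V(x_n)\leq R$ such that the nonincreasing functions
$$
g_n(t)=V(\Phi_i^t(x_n))/V(x_n)
$$
satisfy $g_n(\delta)\to q$. By compactness we may assume that $x_n\to a$ and $x_n/\norm{x_n}\to v$. Then, for every $t\geq0$,
$$
g_n(t)\longrightarrow g(t)=
\begin{cases}
V(\Phi_i^t(a))/V(a)&\text{if }a\neq0,\text{ by continuity,}\\[2pt]
Q(e^{tB_i}v)/Q(v)&\text{if }a=0,\text{ by \eqref{taylor} and }Q(v)>0.
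\end{cases}
$$
In either case $g$ is analytic and, by (i) or (iii), tends to $0$ at infinity. As the limit of the $g_n$, it is nonincreasing, with $g(0)=1$ and $g(\delta)=q$. If $q$ were equal to $1$, then $g$ would equal $1$ on $[0,\delta]$, hence on $[0,+\infty)$ by analyticity, and could not tend to $0$. Therefore $q<1$.

Now let $u$ have dwell-time $\delta$, let $V(x)\leq R$, and put $w(t)=V(\Phi_u^t(x))$. This function is nonincreasing and at most $R$. By the definition of $q$,
\begin{equation}\label{step}
w(\sigma+\delta)\leq q\,w(\sigma)\quad\text{whenever $u$ is constant on }[\sigma,\sigma+\delta).
\end{equation}
This applies to $\sigma=0$. It also applies to some $\sigma$ in any interval $[s,s+\delta]$: take a switching time in that interval if there is one, and $\sigma=s$ otherwise. Hence
$$
w(\delta)\leq q\,w(0)\qquad\text{and}\qquad w(s+2\delta)\leq q\,w(s)\quad\text{for all }s\geq0.
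$$
By induction on $k\geq0$, we get $w(t)\leq q^kw(0)$ for all times $t\geq(2k-1)\delta$. Given $t\geq 0$, take $k=\lfloor\frac{t+\delta}{2\delta}\rfloor>\frac{t-\delta}{2\delta}$. Then
$$
q^k\leq\min\{1,q^{\frac{t-\delta}{2\delta}}\}=\min\{1,\alpha e^{-\gamma t}\},
$$
which is the required bound.
\end{proof}

The homogeneous result \cite[Theorem 4.1]{JN15} follows, with exactly its original constants.

\begin{corollary}
Let $f_1,\dots,f_p$ be analytic, globally asymptotically stable and homogeneous of degree one. Assume that $V(x)=\norm{x}_P^2=x^TPx$, with $P$ symmetric positive definite, is a common weak Lyapunov function. For $\delta>0$ put $M=\max_i\max_{\norm{x}_P=1}\norm{\Phi_i^\delta(x)}_P$. Then $M<1$, and every input with dwell-time $\delta$ satisfies
$$
\forall x\in\R^d,\ \ \forall t\geq0,\qquad\norm{\Phi_u^t(x)}_P\leq\min\{1,M^{\frac{t-\delta}{2\delta}}\}\norm{x}_P.
$$
\end{corollary}

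\begin{proof}
We have $f_i(x)=\lim_{\lambda\to0}f_i(\lambda x)/\lambda=B_ix$. So $f_i$ is linear, $B_i$ is Hurwitz, and (i) to (iv) hold. By linearity $q(\delta,R)=M^2$ for every $R$. It remains to take square roots in Theorem \ref{main}.
\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item If the first jump of $u$ is allowed to occur before time $\delta$, we still have $w(s+2\delta)\leq q\,w(s)$. Theorem \ref{main} then holds with the same $\gamma$ and with $\alpha=q^{-1}$.
\item In general the rate must depend on $\delta$. On a bounded interval, any input agrees with one that has some dwell-time. A rate valid for all dwell-times is therefore valid for all inputs. This observation and its proof are those of \cite[Theorem 3.1]{JN15}.
\end{enumerate}
\end{remarks}

Working with $V$ throughout also avoids a difficulty. Near the origin, \cite{JN15} applies the computation of the homogeneous case to the norm $\sqrt Q$. That computation uses the monotonicity of the norm on the intervals left over after whole dwell-times. The following example shows that $Q$ need not be monotone along the nonlinear flow, so that this route requires an additional argument.

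\begin{example}
In $\R^2$ put $y=x_2+x_1^2$, and let
$$
f(x)=(-y,\ x_1-y+2x_1y),\qquad V(x)=x_1^2+y^2.
$$
In the global coordinates $(x_1,y)$ the equation $\dot x=f(x)$ is the Hurwitz linear system $\dot x_1=-y$, $\dot y=x_1-y$, and $\mathcal{L}_fV=-2y^2$. Hence (i) to (iv) hold, with $Q(x)=x_1^2+x_2^2$. On the parabola $y=0$, however, $\mathcal{L}_fQ=-2x_1^3$, which is positive at points arbitrarily close to the origin.
\end{example}

\section{Extension to nonchaotic inputs and degenerate Hessians}\label{SecExt}

The two halves of the proof of Theorem \ref{main} can be generalized separately. We begin with the inputs. The nonchaotic case was proposed as future work in \cite{JN15}; for linear systems with persistent dwell-time, see \cite{H04}.

\begin{corollary}\label{persistent}
Assume (i) to (iv), and let $q=q(\delta,R)$. If $u$ is $(\delta,T)$-persistent after $s_0$, then
$$
\forall x\in\{V\leq R\},\ \ \forall t\geq0,\qquad V(\Phi_u^t(x))\leq\min\{1,q^{\frac{t-s_0}{T}-1}\}\,V(x).
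$$
Every nonchaotic input satisfies this estimate with $T=1$, for some $\delta$ and $s_0$ that depend on the input.
\end{corollary}

\begin{proof}
Inequality \eqref{step} holds for any input. Here it gives $w(s+T)\leq q\,w(s)$ for $s\geq s_0$, and the estimate follows by iteration. Suppose next that, for every integer $k\geq1$, the input fails to be $(1/k,1)$-persistent after $k$. Then there are $t_k\geq k$ such that $u$ is constant on no subinterval of $[t_k,t_k+1]$ longer than $1/k$. So $u$ is chaotic.
\end{proof}

We turn to the Hessian. Here we need the \L ojasiewicz inequality \cite{L59}: if an analytic function $V$ has an isolated zero at the origin, then there are $c>0$ and an integer $N\geq 1$ such that $|V(x)|\geq c\norm{x}^N$ near the origin. We also let the flow act linearly on Taylor polynomials, an idea that goes back to Carleman \cite{C32}.

\begin{theorem}
Theorem \ref{main} and Corollary \ref{persistent} remain true if (iv) is replaced by the sole assumption that $V$ is proper.
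\end{theorem}

\begin{proof}
The Hessian was used only to identify the limit $g$ when $x_n\to0$. In that case it suffices to show that a subsequence of $(g_n)$ converges on $[0,\delta]$ to the restriction of a function that is analytic on $[0,+\infty)$ and tends to $0$ at infinity.

Take $N$ as above, and let $\mathcal{P}$ be the space of polynomials of degree at most $N$ that vanish at $0$. For $W\in\mathcal{P}$, let $S_tW\in\mathcal{P}$ be the Taylor polynomial of order $N$ of $W\circ\Phi_i^t$ at $0$. Since $\Phi_i^t(0)=0$, the maps $S_t$ form a continuous linear semigroup, so $S_t=e^{tL}$ for some $L$.

With respect to the degree, $S_t$ is block triangular. Its diagonal blocks are the maps $W\mapsto W\circ e^{tB_i}$ on homogeneous polynomials of degrees $1,\dots,N$. They tend to $0$ by (iii), so $L$ is Hurwitz. The entries of $e^{tL}$ therefore span a finite-dimensional space $E$ of analytic functions that tend to $0$ at infinity. By analyticity, the supremum norm over $[0,\delta]$ is a norm on $E$.

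Let $V_N$ be the Taylor polynomial of order $N$ of $V$. The functions
$$
h_n(t)=(S_tV_N)(x_n)/V(x_n)
$$
belong to $E$. By Taylor's formula and the \L ojasiewicz inequality,
$$
\sup_{[0,\delta]}|g_n-h_n|=\frac{O(\norm{x_n}^{N+1})}{V(x_n)}\longrightarrow0.
$$
Since $0\leq g_n\leq1$, the sequence $(h_n)$ is bounded in $E$. A subsequence converges to some $g\in E$, and the corresponding $g_n$ converge to $g$ on $[0,\delta]$.
\end{proof}

\section{Conclusion}

The exponential estimate of Jouan and Naciri rests on two facts. Following one vector field for a time $\delta$ reduces $V$ by a fixed factor on a whole sublevel set, and an input with dwell-time $\delta$ does so at least once in every period of length $2\delta$.

The first fact involves no switching, and the second involves no dynamics. Keeping them apart shortens the proof, and it also allows nonchaotic inputs and degenerate Hessians to be treated.

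\end{document}
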